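# Approximability of Virtual Machine Allocation with a Fixed Catalog: A Constant Factor without Violating Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Virtual machine (VM) allocation differs from bin packing through multiple resources, migration costs, overload costs, a limited stock of heterogeneous machines, load-dependent energy consumption, and the option of dropping VMs. We treat these six aspects together, with migration costs that may depend on an arbitrary metric. For every fixed finite catalog of VM sizes, we give a polynomial-time constant-factor approximation algorithm. Capacities are arbitrary and are never violated. The factor depends only on the catalog, and some such dependence is necessary unless $P=NP$. If capacities are slightly relaxed, a constant factor also follows in fixed dimension for sizes from a bounded range, and for arbitrary sizes with bounded capacities and size-proportional migration costs.

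**Keywords:** Cloud computing, virtual machine, bin packing, capacitated facility location, approximation algorithms

## 1 Introduction

A data center regularly revises the placement of its virtual machines (VMs) on its physical machines (PMs). A new placement can save energy and relieve overloaded PMs, but reaching it requires migrations through the network. The PMs differ in capacity and cost, and each VM needs several resources on a single PM.

Mann [16] examined the aspects that separate this task from bin packing one at a time, and closed with two questions. The first, which he ranked as the most important, is what can be guaranteed when the aspects are combined. The second is how the answer changes when VM sizes are restricted, as they are in practice. Some restriction or relaxation is needed: by Theorem 5 of [16], a limited stock of PMs with different costs already rules out a constant factor unless $P=NP$.

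We show that the second question holds a key to the first. Providers usually offer a fixed catalog of VM sizes, called *flavors*. For every such catalog, the combination of all six static aspects of [16] has a constant-factor approximation that respects all capacities (Theorem 1). This remains true when migration costs depend on the distance between the two PMs. Time dependence, the seventh aspect in [16], is not considered here.

Distances are what makes the problem difficult. Without them, VMs of one flavor are essentially interchangeable, and dynamic programming applies. With them, a single flavor already gives metric facility location with hard capacities. For several flavors, embedding the metric into a random tree yields a logarithmic factor. To our knowledge, no constant factor without capacity violation was known, even for one resource and the two sizes 2 and 3.

We then derive results for sizes that do not come from a catalog, at the price of a small violation of the capacities (Theorem 7). Two hardness results show the limits of these guarantees (Theorems 8 and 9).

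## 2 Preliminaries

Vectors are compared coordinatewise. We write $x\vee y$ for the coordinatewise maximum, $x^+=x\vee 0$, $|x|$ for the maximum norm, and $\mathbf 1$ for the all-ones vector.

An instance has $n$ VMs, $m$ PMs and $d$ resources. A metric $\mathrm{dist}$ on the PMs is given, in which distinct points may have distance 0. VM $i$ has a nonzero size $s_i\in\mathbb Q_+^d$ and a current PM $\mathrm{host}(i)$. An *allocation* assigns each VM to one PM or drops it. The *load* $\ell_j$ of PM $j$ is the sum of the sizes assigned to it. The cost of an allocation is the sum of the following terms:

- $r_i\in[0,\infty]$ for each dropped VM $i$;
- $\alpha+|s_i|\cdot\mathrm{dist}(\mathrm{host}(i),j)$ for each VM $i$ assigned to a PM $j\ne\mathrm{host}(i)$, where $\alpha\ge0$ is part of the input;
- $f_j+G_j(\ell_j)$ for each nonempty PM $j$, where $f_j\in[0,\infty]$ is its activation cost.

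Each $G_j:\mathbb R_+^d\to[0,\infty]$ is nondecreasing, can be evaluated in polynomial time, and satisfies $G_j(0)=0$ and

$$G_j(x\vee y)\le G_j(x)+G_j(y).\tag{1}$$

The minimum cost is denoted by $OPT$ and assumed to be finite.

Condition (1) is preserved by sums. It holds for a hard capacity (cost $\infty$ unless $x\le c_j$) and for an overload penalty (cost $\gamma_j$ unless $x\le\tau c_j$). It also holds for every nondecreasing function of one resource, which covers linear and nonlinear energy models. A uniform metric gives the two migration models of [16].

We use three known algorithms.

- **Universal facility location.** Clients in a metric space have splittable demands, and transport costs demand times distance. Each facility has a nondecreasing, left-continuous cost as a function of its scalar load. There is a constant-factor approximation [15]. We only need step functions given by tables.
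- **Uncapacitated facility location with penalties.** Weighted clients in a metric space are either connected to an open facility or pay a penalty. There is a constant-factor approximation [5, 13].
- **Generalized assignment.** A fractional assignment of jobs to machines can be rounded within its support without increasing its cost. The load of each machine grows by at most the largest job size [19].

Finally, let $W$ be a finite metric space. A *field* is a map $a:W\to\mathbb R^k$, read as supplies and demands of $k$ commodities. Let $\|a\|$ be the minimum total cost of transporting the supplies to the demands, with $\|a\|=\infty$ if $\sum_pa(p)\ne0$. This quantity satisfies the triangle inequality. By linear programming duality,

$$\|a\|=\sup_\lambda\sum_{p\in W}\lambda(p)\cdot a(p),\tag{2}$$

where $\lambda:W\to\mathbb R^k$ ranges over the maps whose coordinates are 1-Lipschitz.

## 3 Approximability of the combined problem

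Sections 3.1–3.4 prove the main theorem. We first buy enough capacity for a cheap fractional allocation. We then find nested sets that can accommodate their own VMs, and round the allocation from the inner sets outward. Sections 3.5 and 3.6 deal with other sizes and with lower bounds.

### 3.1 A fixed catalog

Facility location with hard capacities has constant-factor approximations when demands are equal or splittable [1, 15, 17]. Recent extensions, such as [7], also concern a single resource. For unsplittable demands of different sizes, the known algorithms violate the capacities [3, 4, 20]. For a fixed catalog, no violation is needed.

**Theorem 1** *For every finite set $\mathcal K\subset\mathbb Q_+^d\setminus\{0\}$, there are a constant $c_{\mathcal K}$ and a deterministic polynomial-time algorithm that, given an instance with all sizes in $\mathcal K$, finds an allocation of cost at most $c_{\mathcal K}\cdot OPT$.*

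Until the end of Section 3.4, the constants hidden by $O(\cdot)$ depend only on $\mathcal K$. Number the flavors $1,\dots,k$, and let $t(i)$ be the flavor of VM $i$. We begin with three simplifications.

First, add $k$ resources that count the VMs of each flavor. The extended sizes are the columns of a nonnegative $(d+k)\times k$ matrix $A$ that contains the identity matrix. The functions $G_j$ ignore the new resources. We also include $f_j$ in $G_j(x)$ for $x\ne0$, which preserves (1).

Second, replace the distance of any two distinct PMs by $\alpha+\mathrm{dist}$, and regard each VM as a point at distance 0 from its host. Up to constant factors, the cost of assigning a VM to a PM is now their distance. We use this distance as the cost.

Third, replace the option of dropping VM $i$ by an artificial PM at distance 0 from $i$. It costs $r_i$ for any nonzero load at most $Ae_{t(i)}$, and $\infty$ for all other nonzero loads. Here $e_t$ is the $t$th unit vector. If this PM receives a VM $i'\ne i$, then $i'$ has the same flavor as $i$, and exchanging the two does not increase the cost, by the triangle inequality. After at most $n$ exchanges, every artificial PM is empty or holds its own VM.

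Let $D$ be the field with value $e_{t(i)}$ at each VM $i$ and 0 elsewhere. The task is now to choose a vector $z_j\in\mathbb Z_+^k$ for each PM so as to minimize

$$\sum_jG_j(Az_j)+\|z-D\|.\tag{3}$$

Given $z$, an assignment is recovered by one minimum-cost matching per flavor. Until the end of Section 3.4, $OPT$ denotes the minimum of (3).

We change the vectors $z_j$ by elements of a Graver basis [12]. For $u,v\in\mathbb Z^k$, write $u\sqsubseteq v$ if every coordinate of $Au$ lies between 0 and the corresponding coordinate of $Av$. The $\sqsubseteq$-minimal nonzero vectors are called *steps*. By Dickson's lemma, the set $\Gamma$ of steps is finite.

Cut $\mathbb R_+^k$ by the hyperplanes $\lambda\cdot g=0$ for $g\in\Gamma$, and refine the result to a rational simplicial fan $\mathcal F$. Both $\Gamma$ and $\mathcal F$ depend only on $\mathcal K$. The following facts belong to the standard theory of integer programming [6, 12, 21]. We include the short proofs.

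**Lemma 2** *Let $Q=\{v\in\mathbb Z_+^k:Av\le b\}$, where $b\ge0$.*

*(a) For $v,v'\in\mathbb Z_+^k$, the difference $v'-v$ is a sum of steps $g\sqsubseteq v'-v$. Adding any sub-multiset of these steps to $v$ gives a vector $v''\in\mathbb Z_+^k$ with $Av''\le Av\vee Av'$.*

*(b) The function $H(\lambda)=\max_{v\in Q}\lambda\cdot v$ is linear on every cone of $\mathcal F$.*

*(c) Every point of $\mathrm{conv}\,Q$ is a convex combination of points of $Q$ with pairwise differences $O(1)$.*

*(d) There is a constant $\eta\in(0,1]$ with the following property. If $\sigma$ is a nonnegative combination of some steps and $|\sigma|\le\eta$, then it is a nonnegative combination of these steps with coefficient sum at most 1.*

*(e) If a multiset of steps has a sum of norm $O(1)$, then a sub-multiset of size $O(1)$ has the same sum.*

PROOF: (a) Subtract a step $g\sqsubseteq v'-v$ from the difference and repeat. Every coordinate of $Av''$ then lies between those of $Av$ and $Av'$. Since $A$ contains the identity, $v''\ge0$.

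(b) Let $v$ be optimal for some $\lambda$ in the relative interior of a cone. For $v'\in Q$, decompose $v'-v$ by (a). Each step $g$ of the decomposition has $v+g\in Q$, so $\lambda\cdot g\le0$. By the choice of $\mathcal F$, this inequality holds on the whole cone. Hence $v$ is optimal on the whole cone.

(c) Choose a convex combination that minimizes the average squared Euclidean norm. This is a linear program. Suppose that two points $v,v'$ of its support differ by more than $k$ steps in a decomposition from (a). These steps have compatible signs, and two of them share a nonzero coordinate. Let $g$ be one of these two. Replacing $v,v'$ by $v+g,v'-g\in Q$ preserves their sum and changes the sum of their squared norms by $-2g\cdot(v'-v-g)<0$. Shifting a little weight in this way contradicts minimality.

(d) By Carathéodory's theorem, linearly independent steps suffice. There are finitely many independent subsets of $\Gamma$, so the coefficients are $O(|\sigma|)$.

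(e) Let $\sigma$ be the sum. The multiplicities in a smallest sub-multiset with sum $\sigma$ form a minimal nonnegative integer solution of $\sum_g m_gg=\sigma$. Only finitely many $\sigma$ occur, and each has finitely many minimal solutions by Dickson's lemma. □

### 3.2 Heterogeneous PMs with several resources

We first decide how much of each PM to pay for. The fan $\mathcal F$ reduces this decision to a constant number of one-dimensional problems.

**Lemma 3** *In polynomial time, one can find vectors $b_j$ and points $y_j\in\mathrm{conv}\,Q_j$, where $Q_j=\{v\in\mathbb Z_+^k:Av\le b_j\}\subseteq\{0,\dots,n\}^k$, such that*
$$\sum_jG_j(b_j)+\|y-D\|=O(OPT).$$

PROOF: Let $\mathcal R\subset\mathbb Z_+^k$ contain one generator of each ray of $\mathcal F$. For every $\rho\in\mathcal R$, form an instance of universal facility location. VM $i$ has demand $\rho_{t(i)}$, and the cost of load $u$ on PM $j$ is
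$$\min\{G_j(Av):v\in\{0,\dots,n\}^k,\ \rho\cdot v\ge u\}.$$
An optimal solution of (3) gives a solution of cost $O(OPT)$. Hence the algorithm of [15] finds one of cost $O(OPT)$. Let $u_j^\rho$ be its loads, and let $v_j^\rho$ attain the corresponding minima.

Put $b_j=\bigvee_\rho Av_j^\rho$. By (1), $\sum_jG_j(b_j)=O(OPT)$. Moreover, $H_j(\lambda)=\max_{v\in Q_j}\lambda\cdot v$ satisfies $H_j(\rho)\ge u_j^\rho$.

Choose the points $y_j\in\mathrm{conv}\,Q_j$ by linear programming so as to minimize $\|y-D\|$. By (2) and the minimax theorem, the minimum equals

$$\sup_\lambda\Big(\sum_i\lambda_{t(i)}(i)-\sum_jH_j(\lambda(j))\Big).\tag{4}$$

The sets $Q_j$ are closed downward, so $H_j(\lambda)=H_j(\lambda^+)$. We may therefore assume $\lambda\ge0$ in (4).

Write each $x\in\mathbb R_+^k$ as $\sum_\rho\varphi_\rho(x)\rho$, using only the generators of a cone of $\mathcal F$ that contains $x$. The functions $\varphi_\rho$ are nonnegative, continuous and piecewise linear, hence $O(1)$-Lipschitz. By Lemma 2(b), $H_j(x)=\sum_\rho\varphi_\rho(x)H_j(\rho)$. Thus the expression in (4) is at most
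$$\sum_{\rho\in\mathcal R}\Big(\sum_i\rho_{t(i)}\varphi_\rho(\lambda(i))-\sum_ju_j^\rho\varphi_\rho(\lambda(j))\Big).$$
The solution found for $\rho$ transports the demands $\rho_{t(i)}$ to the loads $u_j^\rho$ at cost $O(OPT)$. Since $\varphi_\rho\circ\lambda$ is $O(1)$-Lipschitz, each term of the outer sum is $O(OPT)$. □

### 3.3 Sets that accommodate their own VMs

The fractional solution ignores obstructions such as parity. Removing one of them may require a distant migration or the purchase of more capacity. We express both in one metric.

For every PM $j$ and every nonzero $v\in\{0,\dots,n\}^k$ with $G_j(Av)<\infty$, attach a new point $(j,v)$ to $j$ by an edge of length $G_j(Av)$. Let $W$ be the resulting metric space of VMs, PMs and new points. For $S\subseteq W$, let $\delta(S)$ be the set of pairs with exactly one end in $S$.

A *witness* for $S$ consists of vectors $w_j\in\mathbb Z_+^k$ for the PMs in $S$ such that
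$$\sum_{j\in S}w_j=\sum_{p\in S}D(p),\qquad (j,w_j)\in S\text{ whenever }w_j\ne0.$$
Dynamic programming over partial sums in $\{0,\dots,n\}^k$ finds a witness in polynomial time if there is one.

Fix an optimal transport for $y-D$, and let $x_e$ be the total amount that it sends along the pair $e$. Call $S$ *settled* if it has a witness and $x(\delta(S))\le\eta$. In particular, $W$ is settled.

The next lemma uses the moat growing and pruning of Goemans and Williamson [11]. We protect two extra points during pruning, so that the trees also pay for the diameters of the sets. The idea of treating nearly isolated regions separately appears, for capacitated clustering, in [8].

**Lemma 4** *In polynomial time, one can find a laminar family $\mathcal L$ of settled sets whose maximal members partition $W$, and a tree $T_S$ of length $L_S$ for each $S\in\mathcal L$, such that:*

*(a) the vertices of $T_S$ are the points of $S$ outside its children in $\mathcal L$;*

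*(b) $\mathrm{diam}(S)\le L_S$;*

*(c) $\sum_{S\in\mathcal L}L_S=O(OPT)$.*

PROOF: Maintain a partition of $W$, starting from singletons. Every part $U$ has a variable $\psi_U$, initially 0. Increase the variables of the current unsettled parts at unit rate. A pair $e$ is *tight* if $\sum_{U:e\in\delta(U)}\psi_U=\mathrm{dist}(e)$, where the sum includes former parts. Whenever a tight pair joins two parts of which at least one is unsettled, add it to a forest and merge the two parts. Stop when all parts are settled. Throughout, $\sum_{U:e\in\delta(U)}\psi_U\le\mathrm{dist}(e)$ for all $e$.

Let $z^*$ be optimal for (3). Join each VM to its PM in the corresponding assignment, and each nonempty PM $j$ to $(j,z_j^*)$. These edges have total length $OPT$. Let $\chi$ be their incidence vector. If none of them leaves $U$, then $z^*$ provides a witness for $U$. Hence every unsettled $U$ satisfies $(\chi+x/\eta)(\delta(U))\ge1$, and

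$$\sum_U\psi_U\le\sum_e(\chi_e+x_e/\eta)\,\mathrm{dist}(e)=O(OPT).\tag{5}$$

Put the final parts into $\mathcal L$, and treat each member $S$ as follows. Choose $p,q\in S$ at distance $\mathrm{diam}(S)$, and let $T$ be the subtree of the forest that spans $S$. While some settled former part $C\subsetneq S$ contains neither $p$ nor $q$ and is left by exactly one edge of $T$, delete the points of $C$ from $T$. The remaining tree is $T_S$. The maximal deleted sets become the children of $S$, and we recurse on them. This gives (a). Since $T_S$ contains $p$ and $q$, it also gives (b).

The edges of $T_S$ are tight, so
$$L_S=\sum_{U\subsetneq S}\psi_U\,|T_S\cap\delta(U)|.$$
Consider a moment before $S$ was formed. Contracting the current parts that meet $T_S$ turns $T_S$ into a tree. After the pruning, a settled part can be a leaf of this tree only if it contains $p$ or $q$. Suppose that the tree has at least one edge, with $N_1$ unsettled and $N_0$ settled nodes. The degrees of the unsettled nodes then sum to at most
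$$2(N_1+N_0)-2-(2N_0-2)=2N_1.$$
The same bound is trivial if there is no edge. Integrating over time shows that $L_S\le2\sum\psi_U$, where the sum is over the parts $U\subsetneq S$ that meet $T_S$.

Such a part is not contained in a child of $S$, so it is counted for at most one member of $\mathcal L$. Now (c) follows from (5). □

### 3.4 Rounding

Bounded rounding errors can be carried along the trees $T_S$. However, the fractional solution may also make slight use of many children that are far from $T_S$, and its cost need not pay for connecting them to the tree. The following lemma scales these uses down until their connections are paid for, while keeping every commodity exactly balanced.

Its dual is a Lipschitz selection problem of the kind studied by Fefferman and Shvartsman [9]. The polyhedral case that we need has an elementary proof. We write $v[p]$ for the field with value $v$ at $p$ and 0 elsewhere.

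**Lemma 5** *Let $\emptyset\ne T\subseteq W$ and $h(p)=\mathrm{dist}(p,T)$. Let $a_0$ be a field supported on $T$. For finitely many points $p_q$, steps $g_q$ and weights $\omega_q\ge0$, put $a(\omega)=a_0+\sum_q\omega_qg_q[p_q]$. In polynomial time, one can find $0\le\omega'\le\omega$ with*
$$\|a(\omega')\|+\sum_q\omega'_qh(p_q)=O(\|a(\omega)\|).$$

PROOF: We first construct an $O(1)$-Lipschitz map $\Phi:\mathbb R^k\times\mathbb R_+\to\mathbb R^k$ with

$$\Phi(\lambda,0)=\lambda,\qquad \Phi(\lambda,h)\cdot g\ge\min(0,\lambda\cdot g+h)\quad\text{for all }g\in\Gamma.\tag{6}$$

Put $\beta_g=\min(0,\lambda\cdot g+h)$ and
$$P=\{\mu:\mu\cdot g\ge\beta_g\text{ for all }g\in\Gamma\}.$$
This polyhedron contains 0. By Fourier–Motzkin elimination, its projection to the first $t$ coordinates is described by inequalities with fixed coefficients, whose right-hand sides are fixed linear forms in $\beta$.

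Choose $\mu_1,\dots,\mu_k$ in turn. The values of $\mu_t$ for which $(\mu_1,\dots,\mu_t)$ extends to a point of $P$ form a nonempty interval. Each end is either always infinite, or a maximum or minimum of finitely many fixed linear forms in $\beta,\mu_1,\dots,\mu_{t-1}$. Let $\mu_t$ be the point of this interval closest to $\lambda_t$. By induction, $\mu_t$ is an $O(1)$-Lipschitz function of $(\lambda,h)$. If $h=0$, then $\lambda\in P$, and the construction returns $\lambda$. Thus $\Phi(\lambda,h)=\mu$ satisfies (6).

Now minimize $\|a(\omega')\|+\sum_q\omega'_qh(p_q)$ by linear programming. By (2) and the minimax theorem, the minimum is
$$\sup_\lambda\Big(\sum_{p\in T}\lambda(p)\cdot a_0(p)+\sum_q\omega_q\min\big(0,\lambda(p_q)\cdot g_q+h(p_q)\big)\Big).$$
Given $\lambda$, set $\mu(p)=\Phi(\lambda(p),h(p))$. By (6), the expression in parentheses is at most $\sum_p\mu(p)\cdot a(\omega)(p)$. Since $h$ is 1-Lipschitz, $\mu$ is $O(1)$-Lipschitz. By (2), this sum is $O(\|a(\omega)\|)$. □

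Along a tree, we round by the method of Bárány and Grinberg [2].

**Lemma 6** *Consider a sequence of decisions, each with a probability distribution on finitely many options. Every option has a price and a vector in $\mathbb R^k$, and the vectors of one decision differ by $O(1)$. In polynomial time, one can pick an option for each decision so that the total price is at most its expectation, and every prefix sum of the vectors is within $O(1)$ of its expectation.*

PROOF: Call a decision *open* if its distribution is not a point mass. Scan the sequence, keeping at most $k$ scanned decisions open.

When there are $k+1$, replace their distributions by a basic solution that minimizes their expected price and preserves the sum of their expected vectors. This linear program has $2k+1$ equations. Hence at most $2k+1$ probabilities are positive, and one decision closes. At the end, give each remaining open decision its cheapest option.

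The expected price never increases. Directly after a prefix has been scanned, its expected sum still has the original value. Later, at most $k$ of its decisions change, each by $O(1)$ in total. □

PROOF OF THEOREM 1: Apply Lemmas 3 and 4. For $S\in\mathcal L$, choose a vertex $o_S$ of $T_S$, and put
$$\sigma(S)=\sum_{p\in S}(y-D)(p).$$
Since $S$ is settled, $|\sigma(S)|\le\eta$. Let $F_S$ be the cost of $x$ on the pairs for which $S$ is the smallest member of $\mathcal L$ containing both ends. Then $\sum_SF_S\le\|y-D\|$.

We process children before their parents. The PMs of processed sets have vectors $z_j\in\{0,\dots,n\}^k$ with $Az_j\le b_j$. The vectors $b_j$ may grow, but $Q_j$ keeps its original meaning. Directly after $S$ is processed, we will have

$$\sum_{j\in S}z_j=\sum_{p\in S}D(p).\tag{7}$$

A set $S$ is processed in four stages. Below, $C$ ranges over its children.

*Stage 1: expressing the imbalance of the children.* By (7) for $C$, we have $\sigma(C)=\sum_{j\in C}(y_j-z_j)$. Each $y_j$ is a convex combination of points of $Q_j$. By Lemma 2(a), $\sigma(C)$ is therefore a nonnegative combination of steps $g$, each of which is *available* at some PM $j\in C$. This means that $z_j+g\ge0$ and $A(z_j+g)\le b_j$. By Lemma 2(d), we can write
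$$\sigma(C)=\sum_g\omega_{C,g}\,g,\qquad \omega_{C,g}\ge0,\qquad\sum_g\omega_{C,g}\le1,$$
using only available steps.

*Stage 2: paying for connections to the tree.* Let $a_0$ be the restriction of $y-D$ to $T_S$, minus $\sigma(S)[o_S]$. Put
$$a=a_0+\sum_{C,g}\omega_{C,g}\,g[o_C].$$
This field arises from $y-D$ by moving every child $C$ to $o_C$ and everything outside $S$ to $o_S$. Move the ends of the transport $x$ in the same way. Pairs inside one child and pairs outside $S$ collapse. Pairs in $\delta(S)$ get length at most $L_S$. Any other pair grows by at most $L_C$ for each end in a child $C$. At most one unit of transport leaves a settled set, so
$$\|a\|\le F_S+L_S+\sum_CL_C=:E_S.$$
Lemma 5, applied to the vertex set of $T_S$, gives weights $\omega'\le\omega$ and a corresponding field $a'$ with

$$\|a'\|+\sum_{C,g}\omega'_{C,g}\,h(o_C)=O(E_S).\tag{8}$$

In particular, $a'$ sums to zero.

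*Stage 3: rounding along the tree.* We form one decision for each PM on $T_S$ and one for each child.

- A PM $j$ on $T_S$ chooses $z_j\in Q_j$ from the distribution with mean $y_j$ given by Lemma 2(c). Its options have price 0.
- A child $C$ chooses step $g$ with probability $\omega'_{C,g}$, at price $h(o_C)$. Otherwise it chooses the zero vector, at price 0.

Associate each child $C$ with a vertex of $T_S$ nearest to $o_C$. Order the decisions along a path of length at most $2L_S$ through all vertices of $T_S$, and apply Lemma 6. If a child picks a step, add this step to $z_j$ at a PM of that child where it is available. Each child takes at most one step, so $Az_j\le b_j$ continues to hold.

Since $a'$ sums to zero and the total rounding error is $O(1)$, we now have
$$\sum_{p\in S}(z-D)(p)=\sigma(S)+O(1)=O(1).$$

*Stage 4: restoring the balance.* Take a witness $w$ for $S$, and decompose each $w_j-z_j$ by Lemma 2(a). Together, these steps sum to $-\sum_{p\in S}(z-D)(p)$. By Lemma 2(e), $O(1)$ of them have the same sum, and enumeration finds them. Applying them establishes (7).

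At each affected PM, replace $b_j$ by $b_j\vee Aw_j$. By Lemma 2(a), we again have $Az_j\le b_j$. If $w_j\ne0$, then both $j$ and $(j,w_j)$ lie in $S$, so
$$G_j(Aw_j)\le\mathrm{diam}(S)\le L_S.$$
By (1), the sum $\sum_jG_j(b_j)$ grows by $O(L_S)$.

*The cost.* Let $u_S$ be the change, caused by processing $S$, in the field that equals $z-D$ on processed points and 0 elsewhere. Both $u_S$ and $a'$ sum to zero. We transport their difference as follows.

1. Move the step taken by each child $C$ in Stage 3 from its PM to $o_C$. This costs $O(\sum_CL_C)$.
2. Move the difference between the chosen and the expected vector of each child from $o_C$ to its associated vertex of $T_S$. By the price bound of Lemma 6 and by (8), this costs $O(E_S)$.
3. Carry all differences between chosen and expected vectors along the path to its last vertex. All prefix sums are $O(1)$, so this costs $O(L_S)$.
4. What remains is the total rounding error, the vector $\sigma(S)$ at $o_S$, and the steps of Stage 4. These are $O(1)$ vectors of norm $O(1)$, located in $S$ and summing to zero. Cancelling them costs $O(L_S)$.

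Together with (8), this shows that $\|u_S\|=O(E_S)$. The maximal members of $\mathcal L$ partition $W$, so at the end $z-D=\sum_Su_S$. Hence
$$\|z-D\|=O\Big(\sum_SF_S+\sum_SL_S\Big)=O(OPT).$$
By Lemma 3, Stage 4 and Lemma 4(c), we also have
$$\sum_jG_j(Az_j)\le\sum_jG_j(b_j)=O(OPT).$$
For fixed $\mathcal K$, the space $W$, the sets $Q_j$ and all linear programs have polynomial size. □

### 3.5 Sizes without a catalog

For general sizes, the closest earlier results concern unsplittable facility location with one resource and equal capacities. Bateni and Hajiaghayi [3] obtain a logarithmic factor with capacity violation $1+\varepsilon$. Behsaz, Salavatipour and Svitkina [4] obtain constant factors with violations $3/2$ and $4/3$. They leave open whether violation $1+\varepsilon$ allows a factor that depends only on $\varepsilon$.

Part (b) below contains a positive answer as a special case: take $d=1$, and place the clients on PMs of infinite activation cost. Bundling small demands after solving an easier location problem follows the approach of [4].

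**Theorem 7** *Fix $d$ and $\varepsilon\in(0,1]$. In each of the following cases, a polynomial-time algorithm finds an allocation whose cost, with the stated relaxation, is at most a constant times the unrelaxed optimum.*

*(a) All nonzero coordinates of the sizes lie in a fixed interval $[1,R]$. A nonempty PM is charged $f_j+G_j(\ell_j/(1+\varepsilon))$. The constant depends on $d$, $\varepsilon$ and $R$.*

*(b) The sizes are arbitrary nonzero vectors in $[0,1]^d$, we have $G_j(x)=\infty$ unless $x\le\mathbf 1$, and $\alpha=0$. A nonempty PM is charged $f_j+G_j((\ell_j-\varepsilon\mathbf 1)^+)$. The constant depends on $d$ and $\varepsilon$.*

PROOF: (a) Round all coordinates down to multiples of $1/\lceil1/\varepsilon\rceil$ and apply Theorem 1. Restoring the sizes multiplies loads and migration costs by at most $1+\varepsilon$.

(b) Ignoring the functions $G_j$ leaves uncapacitated facility location with penalties. Find a solution of cost $O(OPT)$. Drop the VMs that it drops, make the assigned PM the host of every other VM, and set $f_j=0$ for the opened PMs. By the triangle inequality, the new optimum is $O(OPT)$, and every allocation translates back at additional cost $O(OPT)$. We may therefore assume that every host has $f_j=0$.

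Let $N=\lceil8d/\varepsilon\rceil$, $k_0=(N+1)^d$ and $\zeta=1/\lceil8k_0/\varepsilon\rceil$. We give each VM a type vector $v_i$ and a mass $m_i\le1$.

- If $|s_i|\ge\zeta$, the VM is *large*. Put $m_i=1$, and obtain $v_i$ by rounding $s_i$ down to multiples of $\zeta/N$.
- Otherwise it is *small*. Put $m_i=|s_i|/\zeta$, and obtain $v_i$ by rounding $s_i/m_i$ down to multiples of $\zeta/N$.

Small and large types are kept distinct. There are constantly many types, of which at most $k_0$ are small. In both cases,

$$0\le s_i-m_iv_i\le(|s_i|/N)\mathbf 1,\qquad |s_i|\le2m_i|v_i|.\tag{9}$$

For a host and a type, let $M$ be the total mass of the corresponding VMs. Let $P(u)$ be the minimum penalty for dropping mass $u$ of them fractionally. The function $P$ is nondecreasing and convex. Replace these VMs by $\lfloor M\rfloor$ *bundles* whose size is the type vector. The $q$th bundle has penalty $P(q)-P(q-1)$, read as $\infty$ if $P(q)=\infty$. Finally, replace $G_j(x)$ by $G_j((x-2k_0\zeta\mathbf 1)^+)$, which preserves (1). The result is an instance with a fixed catalog. The bundles of a large type correspond one-to-one to its VMs.

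We claim that the optimum has not increased. Take an optimal allocation and copy it for the large types. For a small type, suppose that it drops mass $u$ at some host. Drop the first $\lfloor u\rfloor$ bundles there. Fewer than $M-u+1$ bundles remain. Send them fractionally in the same way as the surviving mass, scaled down if necessary, and leave any excess at the host. This excess is less than 1.

By flow integrality, the bundles can then be sent integrally at no greater cost, with each PM receiving at most the ceiling of its fractional amount. Each PM gains less than 2 units of mass per small type, so its load exceeds the optimal one by at most $2k_0\zeta\mathbf 1$. Only hosts can become newly nonempty. This proves the claim.

Apply Theorem 1, and let $\ell'_j\le(1+2k_0\zeta)\mathbf 1$ be the resulting loads. Copy the solution for the large types. For a small type, suppose that $u$ bundles are dropped at some host. Drop mass $u$ there at cost $P(u)$. By convexity, this is at most the penalty of those bundles. Split the other VMs proportionally, so that mass 1 follows each surviving bundle and mass $M-\lfloor M\rfloor$ stays at the host. By (9), migration costs at most double.

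Round this assignment by [19], separately for each small type, treating dropping as a machine of unlimited capacity. On every PM $j$, we obtain
$$\sum m_iv_i\le\ell'_j+2k_0\zeta\mathbf 1\le2\cdot\mathbf 1.$$
By (9), the VMs on this PM have $\sum|s_i|\le4d$. Therefore
$$\ell_j\le\ell'_j+(2k_0\zeta+4d/N)\mathbf 1\le\ell'_j+(\varepsilon-2k_0\zeta)\mathbf 1.$$
Again, only hosts can become newly nonempty. Hence the relaxed charge of each PM is at most its cost in the solution for the bundles. □

### 3.6 Lower bounds

None of the constants above can be made absolute. We combine the 4-Partition gadget of Garey and Johnson [10] with a coloring that lets distant parts of an instance reuse the same sizes.

**Theorem 8** *There is a constant $c>0$ such that, for every sufficiently large $k$, some one-dimensional catalog of at most $k$ flavors admits no polynomial-time $(c\log k)$-approximation unless $P=NP$. Likewise, for sufficiently small $\varepsilon$, the factors in Theorem 7 cannot be below $c\log(1/\varepsilon)$ unless $P=NP$, already for $d=1$ and, in part (a), $R=2$. This holds even if all capacities are equal.*

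PROOF: In 3-dimensional matching, we are given disjoint sets $X,Y,Z$ of size $\nu$ and a set $\mathcal T\subseteq X\times Y\times Z$. By Petrank [18], there are constants $\Delta\ge3$ and $\theta>0$ for which the following is NP-hard, even if every element lies in at most $\Delta$ triples: distinguish instances with a perfect matching from instances in which every matching has at most $(1-\theta)\nu$ triples. We may assume that every element lies in some triple.

Fix an integer $r\ge2$. Use the shortest-path metric of the element–triple incidence graph, truncated at $r$. Color the elements greedily with colors $0,\dots,q-1$, where $q=\Delta^r$, so that distinct elements at distance less than $r$ have different colors. Denote the coloring by $\kappa$.

Create one VM at each triple. At each element, create as many VMs as there are triples containing it. One of them is *actual* and the others are *spare*. Sizes are integers in base $B=1000q$, with the following digits, least significant first.

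| VM | Digits |
|---|---|
| $x\in X$ | $1,\ \kappa(x),\ 0,\ 0,\ \phi,\ 1$ |
| $y\in Y$ | $5,\ 0,\ \kappa(y),\ 0,\ \phi,\ 1$ |
| $z\in Z$ | $25,\ 0,\ 0,\ \kappa(z),\ 2-2\phi,\ 1$ |
| $(x,y,z)\in\mathcal T$ | $125,\ q-\kappa(x),\ q-\kappa(y),\ q-\kappa(z),\ 0,\ 1$ |

Here $\phi=0$ for actual VMs and $\phi=1$ for spare ones. Every PM has the capacity with digits $156,q,q,q,2,4$, and no load cost up to this capacity. Each VM starts alone on a PM of infinite activation cost. At each triple, there is also a PM of activation cost 0. Dropping is forbidden, and $\alpha=0$.

The total size equals $|\mathcal T|$ times the capacity. Hence every allocation of finite cost fills all free PMs exactly. The sizes lie in $[B^5,1.1B^5]$, so each free PM holds four VMs, and no carries occur in their sum. The first digit forces one VM from each row of the table. The next three digits force the colors to agree with those of the triple. The fifth forces the three element VMs to be all actual or all spare.

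If there is a perfect matching, give each of its triples the actual VMs of its elements, and give spare VMs to the other triples. Each element VM moves distance 1, so the cost is at most $4\Delta\nu B^5$.

Now suppose that all matchings have at most $(1-\theta)\nu$ triples. Exactly $\nu$ PMs hold actual VMs. On some of them, the three elements are exactly those of the triple, and these triples form a matching. Thus at least $\theta\nu$ PMs hold a triple together with a wrong element of the right color. Those two VMs start at distance at least $r-1$ from each other, so the cost is at least $\theta\nu(r-1)B^5$.

The gap is $\theta(r-1)/(4\Delta)$. The catalog depends only on $r$ and has at most $q^3+6q$ flavors, which proves the first statement. For the second, scale the sizes into $[1,2]$ for part (a), or scale the capacity to 1 for part (b). The original loads are integers, so neither relaxation has any effect when $\varepsilon<1/(5B^5)$. We can therefore take $r=\Omega(\log(1/\varepsilon))$. □

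Theorem 7 either bounds the range of the sizes or measures the violation against the largest capacity. With three resources, one cannot do without both. This follows from a known scheduling result.

**Theorem 9** *Let $d=3$, with unrestricted sizes and capacities. Unless $P=NP$, there is an $\varepsilon>0$ for which no polynomial-time algorithm places all VMs within $1+\varepsilon$ times the capacities whenever a placement within the capacities exists.*

PROOF: Maack and Jansen [14] show that, unless $P=NP$, makespan minimization has no PTAS when each job may only use an interval of the machines. Take such an instance with $n$ jobs and a target makespan $M$, and let $K=n+3$. Give machine $j$ the capacity $(M,K^{2j+1},K^{1-2j})$. Give a job of length $p$ and interval $[a,b]$ the size $(p,K^{2a},K^{-2b})$.

All jobs allowed on machine $j$ fit together in its last two resources. Any other job exceeds twice the capacity in one of them. Algorithms for all $\varepsilon\le1$, combined with binary search on $M$, would therefore give a PTAS. □

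## 4 Summary and future work

For a fixed catalog, the six static aspects of VM allocation can be handled together, in any network metric, within a constant factor and without violating a capacity. Table 1 collects the results. Entries without a citation are proved above, and all negative results assume $P\ne NP$.

Table 1: Approximability of the combined problem in fixed dimension

| Sizes and capacities | Violation | Positive result | Negative result |
|---|---|---|---|
| Fixed catalog, arbitrary capacities | None | Constant factor | $\Omega(\log k)$ for some catalogs of $k$ flavors |
| Nonzero coordinates in a fixed range, arbitrary capacities | Factor $1+\varepsilon$ | Constant factor | $\Omega(\log(1/\varepsilon))$ |
| Arbitrary sizes, capacities at most $\mathbf 1$, $\alpha=0$ | Additive $\varepsilon$ | Constant factor | $\Omega(\log(1/\varepsilon))$ |
| Arbitrary sizes | None | – | No constant factor [16] |
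| Arbitrary sizes and capacities, $d=3$ | Factor $1+\varepsilon$, small $\varepsilon$ | – | No feasible placement guaranteed in polynomial time |

We have not tried to optimize the constants, and the exponent of the running time grows with the number of flavors. Determining the true dependence of the approximation factor on the catalog remains open.

Three cases of practical interest are not covered. The first is one resource with unrestricted sizes and capacities and violation $1+\varepsilon$. The second is an unbounded catalog of powers of 2, without violation. The third is a workload that changes over time.

## References

[1] H.-C. An, M. Singh, and O. Svensson. LP-based algorithms for capacitated facility location. *SIAM Journal on Computing*, 46(1), 2017.

[2] I. Bárány and V. S. Grinberg. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra and its Applications*, 41, 1981.

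[3] M. Bateni and M. Hajiaghayi. Assignment problem in content distribution networks: Unsplittable hard-capacitated facility location. *ACM Transactions on Algorithms*, 8(3), 2012.

[4] B. Behsaz, M. R. Salavatipour, and Z. Svitkina. New approximation algorithms for the unsplittable capacitated facility location problem. *Algorithmica*, 75(1), 2016.

[5] M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. In *SODA*, 2001.

[6] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34, 1986.

[7] R. Dabas. A constant-factor approximation for capacitated facility location with outliers. arXiv:2611.04094, 2026.

[8] G. Demirci and S. Li. Constant approximation for capacitated $k$-median with $(1+\epsilon)$-capacity violation. In *ICALP*, 2016.

[9] C. Fefferman and P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *Geometric and Functional Analysis*, 28, 2018.

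[10] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[11] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24(2), 1995.

[12] J. E. Graver. On the foundations of linear and integer linear programming I. *Mathematical Programming*, 9, 1975.

[13] K. Jain, M. Mahdian, E. Markakis, A. Saberi, and V. V. Vazirani. Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. *Journal of the ACM*, 50(6), 2003.

[14] M. Maack and K. Jansen. Inapproximability results for scheduling with interval and resource restrictions. In *STACS*, 2020.

[15] M. Mahdian and M. Pál. Universal facility location. In *ESA*, 2003.

[16] Z. Á. Mann. Approximability of virtual machine allocation: Much harder than bin packing. In *Proceedings of the 9th Hungarian-Japanese Symposium on Discrete Mathematics and Its Applications*, pages 21–30, 2015.

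[17] M. Pál, É. Tardos, and T. Wexler. Facility location with nonuniform hard capacities. In *FOCS*, 2001.

[18] E. Petrank. The hardness of approximation: Gap location. *Computational Complexity*, 4, 1994.

[19] D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62, 1993.

[20] D. B. Shmoys, É. Tardos, and K. Aardal. Approximation algorithms for facility location problems. In *STOC*, 1997.

[21] B. Sturmfels and R. R. Thomas. Variation of cost functions in integer programming. *Mathematical Programming*, 77, 1997.
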